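# Sequence length requirements for a profile mixture model of protein evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a profile mixture model, the sites of a protein alignment fall into classes that share a tree and exchangeabilities but have their own amino acid frequencies and rates. Its parameters are known to be generically identifiable for up to 73 classes on 9 or more taxa. We ask how far the number of classes can be raised before estimation requires a larger order of data. Consider binary trees of small total length $\tau$, positive parameters, and $m\ge2$ generic classes. We show that the local minimax squared error for the class parameters, from $N$ sites, has order $\min\{1,1/(N\tau^{j})\}$. Here $j=2$ for $m\le82$, $j=3$ for $83\le m\le503$, and so on by an explicit formula. The upper bound assumes at least $9j/2$ taxa, while the lower bound holds uniformly over all binary trees. For fixed tree length and bounded rates, we also show that demonstrating the presence of more than $M$ classes takes $\exp(\Omega(M^{1/20}\log M))$ sites, and give examples attaining this order of exponent.

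## 1. Introduction

A profile mixture (PM) model describes protein evolution on a tree when different sites favor different amino acids. Each class of sites has a weight, a rate, and a vector of stationary frequencies called its profile. The tree and the exchangeabilities between amino acids are common to all classes. Such models were introduced by Lartillot and Philippe (2004), and versions with up to 60 classes by Le et al. (2008).

Yourdkhani, Allman and Rhodes (2020) proved that the parameters are generically identifiable for at most 73 classes on at least 9 taxa. They suggested that more classes could be handled at the price of more taxa. For several other phylogenetic mixtures, the number of identifiable classes does grow exponentially with the number of taxa (Rhodes and Sullivant, 2012; Kagy and Sullivant, 2025).

Identifiability concerns an infinitely long alignment, however, and less is known about finite ones. Mossel and Roch (2012, 2013) give sequence lengths sufficient to reconstruct large trees under certain mixture models. Baños et al. (2024a) study profile mixtures on short alignments by simulation. We know of no earlier sharp bounds on the number of sites needed to estimate the profiles or the exchangeabilities.

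Here we show that additional classes have a price in sites that additional taxa cannot remove. Let $\tau$ be the total length of the tree. For $m\ge2$, let $j=j(m)$ be the least integer $j\ge2$ such that
$$21m\le\binom{j+21}{20}-20j-1 .$$
Our main result, Theorem 5.4, concerns positive parameters, generic classes, and binary trees with at least $9j/2$ taxa. As $\tau\to0$, the number of sites needed for local estimation to a fixed small accuracy has order $\tau^{-1}$ for the relative edge lengths, $\tau^{-2}$ for the exchangeabilities, and $\tau^{-j}$ for the class parameters.

| Number of classes | 2–82 | 83–503 | 504–2526 | 2527–10958 |
|---|---|---|---|---|
| Sites needed for the class parameters | $\tau^{-2}$ | $\tau^{-3}$ | $\tau^{-4}$ | $\tau^{-5}$ |
| Taxa sufficient to attain this | 9 | 14 | 18 | 23 |

Thus on 9 taxa one can pass from 73 classes to 82 with no change in the order of the sequence length. No number of taxa allows this for 83, even if the metric tree and the exchangeabilities are known. Only the classes need be generic, so the result covers any fixed positive exchangeability matrix, as well as clocklike trees.

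Except at the endpoints $m=82,503,\dots$, the same exponent suffices to recover the tree and all parameters with no starting guess (Theorem 5.5). These upper bounds are asymptotic in $\tau$, with constants that we do not estimate. For trees of any fixed length, Theorem 5.6 determines how the cost of detecting classes grows with their number.

That weak-signal estimation is governed by the first moments to identify the parameter is a familiar principle in orbit recovery (Bandeira et al., 2023; Fan et al., 2024). Moment matching is likewise standard in lower bounds for mixtures (Heinrich and Kahn, 2018), and secant varieties are a standard tool for their identifiability (Améndola et al., 2018). Balanov et al. (2026) give a general weak-signal theory by expanding a likelihood ratio about a common null distribution. It does not apply here, since at $\tau=0$ every non-constant site pattern has probability zero.

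Our work lies in finding which moments a short tree reveals, and exactly how many classes they determine. Pure powers of degree two or more are never revealed, so we need a variant of the Alexander–Hirschowitz theorem with those monomials removed. No machine computation is used.

Section 2 fixes the model and the measure of error. Section 3 proves the interpolation results, and Section 4 connects them to site pattern probabilities. The bounds on sequence length are in Section 5.

## 2. Profile Mixture Models on Trees

Let $T$ be an unrooted binary tree on $n\ge3$ taxa. The states are $1,\dots,20$.

**Definition 2.1.** The PM model on $T$ with $m$ classes and total length $\tau>0$ has parameter $\theta=(t,R,\gamma)$, consisting of

1. relative edge lengths $t_e>0$ with $\sum_e t_e=1$;
2. exchangeabilities $R_{ab}=R_{ba}>0$, for $a\ne b$, with mean 1;
3. class parameters $\gamma=(w_i,\boldsymbol\pi_i,r_i)_{i=1}^m$, where the weight vector $(w_i)$ and the profiles $\boldsymbol\pi_i$ are positive probability vectors and the rates $r_i$ are positive.

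For $\mathbf x=(x_1,\dots,x_{20})$, let $Q(\mathbf x)$ have off-diagonal entries $R_{ab}x_b$ and zero row sums. A site belongs to class $i$ with probability $w_i$. Its state at an arbitrarily chosen root is drawn from $\boldsymbol\pi_i$, and its Markov matrix on edge $e$ is $\exp(\tau t_eQ(r_i\boldsymbol\pi_i))$. We write $P_{\tau,\theta}$ for the distribution of the resulting *pattern* of states at the leaves.

This is the model of Yourdkhani et al. (2020), with positive parameters and with its two scaling ambiguities removed. Treating $\tau$ as known only fixes a unit, since the distribution involves $\tau$ through the unknown products $\tau r_i$. A property of $\gamma$ is *generic* if it holds outside a set of measure zero.

**Definition 2.2.** A *box* about $\theta_0=(t_0,R_0,\gamma_0)$ is a product $U$ of three closed balls of positive radius in the respective parameter spaces, centered at $t_0$, $R_0$ and $\gamma_0$. For $\xi\in\{t,R,\gamma\}$, the *local minimax risk* is
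$$\mathcal R_\xi(U,\tau,N)=\inf_{\hat\xi}\ \sup_{\theta\in U}\ \mathbb E_{\tau,\theta}\|\hat\xi-\xi\|^2 .$$
The infimum is over estimators based on $N$ independent sites. They may depend on $T$, $\tau$ and $U$.

It is convenient to encode the classes by
$$v_i=w_i/r_i,\qquad \mathbf p_i=r_i\boldsymbol\pi_i,\qquad L_\gamma(f)=\sum_{i=1}^m v_if(\mathbf p_i),$$
where $f$ is a polynomial in $\mathbf x$. The map $\gamma\mapsto(v_i,\mathbf p_i)_{i}$ is a diffeomorphism onto the hypersurface $L_\gamma(x_1+\dots+x_{20})=1$ in the positive orthant of $\mathbb R^{21m}$. A generic property of $(v_i,\mathbf p_i)_i$ that is unaffected by a common rescaling of the $v_i$ is therefore also generic for $\gamma$.

## 3. Algebraic Definitions and Interpolation Lemmas

This section makes no reference to trees. We work over $\mathbb C$.

### 3.1. Mixed monomials

**Definition 3.1.** A monomial in $x_1,\dots,x_{20}$ is *mixed* if it involves at least two variables. Let $W_k$ be the span of the variables and the mixed monomials of degree at most $k+1$. Its dimension is
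$$D_k=\binom{k+21}{20}-20k-1 .$$
The *moment map* $\Phi_k:(\mathbb C\times\mathbb C^{20})^m\to W_k^*$ sends $(v_i,\mathbf p_i)_i$ to the functional $f\mapsto\sum_iv_if(\mathbf p_i)$.

For example, $D_2=1730$, $D_3=10565$ and $D_4=53049$. The integer $j(m)$ is the least $j\ge2$ with $21m\le D_j$.

### 3.2. Interpolation at double points

A finite subscheme of $\mathbb P^q$ is *$d$-independent* if the number of independent conditions it imposes on forms of degree $d$ equals its length. This property passes to subschemes and is open in families. A *double point* has length $q+1$, and a form vanishes on it when it is singular there.

**Theorem 3.2** (Alexander and Hirschowitz, 1995). *For $q\ge5$ and $d\ge3$, a union of $m$ general double points in $\mathbb P^q$ imposes exactly $\min\{(q+1)m,\binom{q+d}{d}\}$ conditions on forms of degree $d$.*

We also use the basic step of the Horace method (see Brambilla and Ottaviani, 2008). Let $H$ be a hyperplane. A finite scheme $Y$ is $d$-independent if its trace $Y\cap H$ is $d$-independent in $H$ and its residual, the scheme with ideal $I_Y:I_H$, is $(d-1)$-independent. The lengths of the trace and residual add to that of $Y$. A double point supported on $H$ has a double point of $H$ as its trace and a simple point as its residual.

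Let $o_0,\dots,o_{20}$ be the coordinate points of $\mathbb P^{20}$. Let $Z_\ell$ consist of $o_0$ and, for each $a\ge1$, the subscheme of length $\ell$ of the line $o_0o_a$ supported at $o_a$. For $d\ge\ell$, a form of degree $d$ vanishes on $Z_\ell$ exactly when it omits the $20\ell+1$ monomials
$$x_0^d,\qquad x_0^ix_a^{d-i}\quad(0\le i<\ell,\ 1\le a\le20).$$
So $Z_\ell$ is $d$-independent. Setting $x_0=1$ identifies the forms of degree $k+1$ vanishing on $Z_k$ with $W_k$.

Write $I(d,\ell,m)$ for the statement that the union of $Z_\ell$ and $m$ general double points is $d$-independent. We begin with cubics. The second half of the next proof uses a Wronskian, in the manner of Ciliberto and Miranda (1998).

**Lemma 3.3.** *The statements $I(3,3,63)$ and $I(3,2,82)$ hold.*

*Proof.* Since $21\cdot84\le1771=\binom{23}3$, Theorem 3.2 shows that 84 general double points are 3-independent. Take 21 of them to be the coordinate points. Then the other 63 impose independent conditions on the span of the square-free cubic monomials. These monomials vanish on $Z_3$, which gives $I(3,3,63)$.

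For the second statement, choose 82 general points and then a general point $o$. The space $E$ of cubics singular at the 82 points has dimension $1771-1722=49$. Let $\partial$ denote differentiation in the direction $o$. Every nonzero $F\in E$ has two properties.

First, $F$ is irreducible. The singular points of a product of a linear and a quadratic form lie in a union of two hyperplanes, which contains at most 40 of the general points.

Second, $\partial F\ne0$. Otherwise projection from $o$ would give a nonzero cubic on $\mathbb P^{19}$ singular at 82 general points. This contradicts Theorem 3.2, since $20\cdot82\ge1540=\binom{22}3$.

If $F,G\in E$ are linearly independent, it follows that $F\partial G-G\partial F\neq0$, since otherwise $F$ would divide $\partial F$. Hence on any given subspace of $E$ of dimension at least 2, the conditions $F(p)=\partial F(p)=0$ at a general point $p$ are independent. They say that $F$ vanishes on the subscheme of length 2 of the line $op$ supported at $p$.

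Impose vanishing at $o$, and then these two conditions at 20 successive general points. The dimension falls through $49,48,46,\dots,8$. The 21 points used are linearly independent, so a change of coordinates takes the added scheme to $Z_2$. ∎

Put $b_d=\binom{d+20}{20}$. In the induction below, the number of points $o_a$ placed on the hyperplane absorbs a remainder modulo 20.

**Lemma 3.4.** *Let $d\ge4$.*

*(a) If $21m\le b_d-20d+19$, then $I(d,d-1,m)$ holds.*

*(b) If $21m\le b_d-20d-20$, then $I(d,d,m)$ holds.*

*Proof.* We use induction on $d$. In each case take $m$ maximal, so that
$$b_d-20d-40\le21m\le b_d-20d+19. \tag{1}$$
The forms of degree $d$ on a hyperplane have dimension $b'=b_d-b_{d-1}=20b_{d-1}/d$. In case (a), put $u=\lfloor b'/20\rfloor$ and $q=b'-20u$. In case (b), put $u=\lfloor b'/20\rfloor-1$ and $q=20$. Let $g=m-u$. We first check that

(i) $I(d-1,d-1,g)$ holds, and

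(ii) no nonzero form of degree $d-2$ is singular at $g$ general points.

For $d=4$ we have $b'=8855$. Then $(m,u,g)$ is $(503,442,61)$ in case (a) and $(501,441,60)$ in case (b). Lemma 3.3 gives (i). Claim (ii) holds because the singular points of a nonzero quadric lie in a hyperplane.

For $d\ge5$, use (1) together with $b'-39\le20u\le b'$ and $u\ge58$. These give
$$21g=21m-20u-u\le b_{d-1}-20d+58-u\le b_{d-1}-20(d-1)-20,$$
so (i) follows from (b) in degree $d-1$. They also give
$$21g\ge b_{d-1}\Big(1-\frac1d\Big)-20(d+2)=b_{d-2}+\frac{19\,b_{d-2}}d-20(d+2)\ge b_{d-2},$$
since $b_{d-2}\ge\binom{d+18}3\ge2d(d+2)$. So (ii) follows from Theorem 3.2.

Now let $H$ be the hyperplane $x_0+\sum_{a>q}x_a=0$. Among the coordinate points it contains exactly $o_1,\dots,o_q$. Specialize $u$ of the double points to general points of $H$.

The trace consists of $u$ general double points of $H$ and $q\le20$ linearly independent simple points. Up to a change of coordinates, the simple points are general as well. Since $20u+q\le b'$, Theorem 3.2 shows that the trace is $d$-independent.

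The residual consists of a subscheme $Z'\subseteq Z_{d-1}$, the $g$ remaining double points, and $u$ general simple points of $H$. In case (a), the whole scheme has length at most $b_d$ and the trace has length $b'$. In case (b), these lengths are at most $b_d-19$ and at least $b'-19$. In both cases the residual has length at most $b_{d-1}$.

By (i), the union of $Z'$ and the $g$ double points is $(d-1)$-independent. The forms of degree $d-1$ vanishing on it therefore make up a space of dimension at least $u$. By (ii), no nonzero member of this space vanishes on $H$. So the $u$ general points of $H$ impose independent conditions on it, and the residual is $(d-1)$-independent. ∎

### 3.3. Consequences for the moment map

**Proposition 3.5.** *If $j\ge2$ and $21m\le D_j$, then the differential of $\Phi_j$ is injective at generic points.*

*Proof.* When all $v_i\ne0$, the image of the differential is spanned by the $21m$ functionals that evaluate $f\in W_j$ and its first derivatives at the $\mathbf p_i$. Their independence at general points is the statement $I(j+1,j,m)$. This holds by Lemma 3.3 for $j=2$ and by Lemma 3.4(a) for $j\ge3$. ∎

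To pass from local to global recovery we use the following.

**Theorem 3.6** (Massarenti and Mella, 2024, Theorem 1.5). *Let $X$ be an irreducible, non-degenerate projective variety of dimension $q$ with generically finite Gauss map. Suppose its $(m+1)$-st secant variety has dimension $(m+1)(q+1)-1$. Then a general point of its $m$-th secant variety lies on a unique $(m-1)$-plane spanned by $m$ points of $X$.*

**Proposition 3.7.** *Let $j\ge2$ and $21(m+1)\le D_j$. For generic $\omega=(v_i,\mathbf p_i)_{i=1}^m$, every sequence with $\Phi_j(\omega_\nu)\to\Phi_j(\omega)$ converges to $\omega$ up to permutation of the $m$ pairs.*

*Proof.* Let $X\subset\mathbb P(W_j^*)$ be the closure of the set of evaluations at points of $(\mathbb C^*)^{20}$. Since $x_a=x_ax_b/x_b$, this torus embeds as an open subset of $X$. The polynomial
$$x_1\sum_{b\ge2}(x_b-1)^2+x_2(x_1-1)^2\in W_2$$
vanishes at $(1,\dots,1)$ and has a nondegenerate critical point there. It defines a hyperplane with an isolated point of tangency to $X$, so the Gauss map is generically finite. Proposition 3.5 for $m+1$ points supplies the other hypothesis of Theorem 3.6.

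Since $m\le\operatorname{codim}X$, the span of $m$ general points of $X$ contains no other point of $X$, by the trisecant lemma (see Chiantini and Ciliberto, 2002). Thus $\Phi_j$ is generically injective on unordered $m$-tuples, and so is birational onto the closure of its image. It is then an isomorphism over a dense Zariski open subset of that closure, where its inverse is continuous. ∎

## 4. Algebraic Aspects of Profile Mixtures on Short Trees

We now show that sites with at most $k$ substitutions carry information about the classes only through $L_\gamma|_{W_k}$. We then show that, with enough taxa, they carry all of it.

The first step uses uniformization (Jensen, 1953). Choose $\lambda>0$ so that every diagonal entry of every $Q(\mathbf p_i)$ is at least $-\lambda$, and put $K(\mathbf x)=I+Q(\mathbf x)/\lambda$. Define a pattern distribution $P^{(s)}$ as follows. Place $s$ *events* independently on the edges, with probabilities $t_e$. Draw a class $i$ and a root state as before. Pass the state down the tree, applying the Markov matrix $K(\mathbf p_i)$ at each event.

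**Lemma 4.1.** *We have*
$$P_{\tau,\theta}=\sum_{s\ge0}e^{-\lambda\tau}\frac{(\lambda\tau)^s}{s!}P^{(s)}. \tag{2}$$
*For each pattern $y$, there is an $f\in W_s$ with $P^{(s)}(y)=L_\gamma(f)$. For fixed $\lambda$, the coefficients of $f$ are polynomials in $t$ and $R$ and do not depend on $\gamma$.*

*Proof.* The identity $\exp(\ell Q)=\sum_ke^{-\lambda\ell}(\lambda\ell)^kK^k/k!$ places independent Poisson numbers of events on the edges. Conditioning on their sum gives (2).

Fix the positions of the events, the root state $a$, and the state after each event. Given the positions, this history has probability $L_\gamma(x_ag)$, where $g$ is a product of $s$ entries of $K(\mathbf x)$. If the state never changes, then
$$x_ag=x_a\Big(1-\sum_{b\ne a}R_{ab}x_b/\lambda\Big)^s\in W_s .$$
Otherwise a change nearest the root contributes a factor $x_b$ with $b\neq a$. Then every monomial of $x_ag$ is mixed, and again $x_ag\in W_s$. Summing over histories and positions proves the claim. ∎

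An *extension* of a pattern $y$ assigns states to the internal vertices. The *parsimony score* $s(y)$ is the least number of edges whose ends differ in an extension, and an extension attaining it is *minimal*. Deleting the changed edges of a minimal extension $\chi$ leaves $s(y)+1$ components, each in a single state. Let $\mathbf x^\chi$ be the product of the corresponding variables, and put
$$z_y=\sum_{\chi\text{ minimal}}L_\gamma(\mathbf x^\chi)\prod_{\substack{e=uv\\ \chi(u)\ne\chi(v)}}t_eR_{\chi(u)\chi(v)}>0. \tag{3}$$
The first claim below is the usual relation between likelihood and parsimony on short trees (Felsenstein, 1973).

**Corollary 4.2.** *Write $P_{\tau,\theta}(y)=\sum_kc_{k,y}\tau^k$. Then $c_{k,y}=0$ for $k<s(y)$, and $c_{s(y),y}=z_y$. Each $c_{k,y}$ is a polynomial in $t$, $R$ and $L_\gamma|_{W_k}$.*

*Proof.* Producing $y$ takes at least $s=s(y)$ events. With exactly $s$, they must lie on the changed edges of a minimal extension, so $P^{(s)}(y)=s!\lambda^{-s}z_y$. Now expand (2). ∎

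**Example 1.** The constant pattern with state $a$ has
$$c_{0,y}=L_\gamma(x_a),\qquad c_{1,y}=-\sum_{b\ne a}R_{ab}L_\gamma(x_ax_b).$$
The pattern with $a$ on one side of an edge $e$ and $b$ on the other has $z_y=t_eR_{ab}L_\gamma(x_ax_b)$. To first order, then, an exchangeability is confounded with a second moment of the profiles.

On a five-taxon tree with cherries $\{1,2\}$ and $\{4,5\}$, take the pattern $(b,a,a,a,c)$ with $a,b,c$ distinct. It has $z_y=t_1t_5R_{ab}R_{ac}L_\gamma(x_ax_bx_c)$, where $t_1,t_5$ are pendant lengths. Interchanging $a$ and $b$ and taking the quotient gives $R_{ac}/R_{bc}$.

To isolate the higher moments we need patterns with a unique minimal extension. Well separated changes are known to give uniqueness (Steel and Penny, 2005). The next lemma provides the count that we need.

Take a rooted binary tree and a *background* state $a$. Mark $q$ leaves, give them any states other than $a$, and give all other leaves the state $a$. The marking has *margin* $\mu$ if, for every such assignment,

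- among extensions with root state $a$, the unique best one gives every internal vertex the state $a$, and
- every extension with another root state has at least $q+\mu$ changes.

**Lemma 4.3.** *Let $\mu\in\{0,1,2\}$. A rooted binary tree with $\ell\ge2$ leaves has a marking of size $q$ and margin $\mu$ whenever $0\le q\le\lceil(\ell-2\mu)/3\rceil$.*

*Proof.* We use induction, marking each non-leaf subtree below the root with margin 0 or 1. When the root has state $a$, giving such a child another state costs at least one extra change. So the first condition is inherited.

When the root has another state, each child contributes to the excess over $q$. An unmarked leaf contributes 1, a marked leaf at least $-1$, and a subtree of margin $\mu'\in\{0,1\}$ at least $\mu'$. This settles $\ell=2$, and shows that the empty marking always has margin 2.

If neither child is a leaf, write $\mu=\mu_1+\mu_2$ with $\mu_i\in\{0,1\}$. Apply induction to both subtrees and use $\lceil x\rceil+\lceil x'\rceil\ge\lceil x+x'\rceil$.

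Suppose exactly one child is a leaf and $q\ge1$. If $\mu=0$, mark that leaf and use margin 1 in the other subtree. This allows up to $1+\lceil(\ell-3)/3\rceil=\lceil\ell/3\rceil$ marks. If $\mu\ge1$, leave it unmarked and use margin $\mu-1$ in the other subtree. This allows up to $\lceil(\ell-2\mu+1)/3\rceil$ marks. ∎

**Proposition 4.4.** *Let $j\ge2$ and $n\ge9j/2$. Every mixed monomial $\mathbf x^\alpha$ of degree $s+1\le j+1$ equals $\mathbf x^\chi$ for some pattern with a unique minimal extension $\chi$. If $x_a$ has exponent 1, then $\chi$ can be chosen to give every internal vertex the state $a$.*

*Proof.* Suppose $x_a$ has exponent 1. Give one leaf the state $a$, and root the rest of the tree at its neighbor. Since $n-1\ge3s-2$, Lemma 4.3 gives a marking there of size $s$ and margin 0, with background $a$. Assign the marked leaves the states in $\mathbf x^\alpha/x_a$. Any state other than $a$ at the root forces at least $s+1$ changes in $T$, so the minimal extension is unique.

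Otherwise let $x_a$ have the least positive exponent $k$, so $2\le k\le(s+1)/2$. Let $x_b$ be another variable that occurs. Root $T$ at a leaf and choose a minimal clade with at least $3k-1$ leaves. It has at most $6k-4$ leaves. Since
$$n\ge(9s-1)/2\ge3s+3k-2,$$
at least $3(s-k)+2$ leaves lie on the other side of the edge $e$ above this clade.

Root the two sides at the ends of $e$, and apply Lemma 4.3 with margin 2 to both. In the clade, use background $b$ and give $k-1$ marked leaves the state $a$. On the other side, use background $a$ and give $s-k$ marked leaves the states in $\mathbf x^\alpha/(x_a^kx_b)$.

The extension by the two backgrounds has $s$ changes, one of them on $e$, and its monomial is $\mathbf x^\alpha$. It is the unique best extension with those states at the ends of $e$. A different state at either end forces at least $(s-1)+2$ changes. ∎

Let $\mathbf z^{(k)}$ denote the vector of all $z_y$ with $s(y)\le k$.

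**Proposition 4.5.** *Let $j\ge2$ and $n\ge9j/2$. There are rational functions, defined at all positive arguments, that give $t$ from $\mathbf z^{(1)}$, $R$ from $\mathbf z^{(2)}$, and $L_\gamma|_{W_k}$ from $\mathbf z^{(k)}$ for $2\le k\le j$.*

*Proof.* Normalizing the numbers $t_eR_{12}L_\gamma(x_1x_2)$ gives $t$. For distinct $a,b,c$, the last claim of Proposition 4.4 and (3) then give $R_{ab}R_{ac}L_\gamma(x_ax_bx_c)$. As in Example 1 we obtain every ratio $R_{ac}/R_{bc}$, and these determine the normalized $R$.

The values $L_\gamma(x_a)$ come from the constant patterns. For each mixed monomial, Proposition 4.4 supplies a pattern for which (3) has a single term. Dividing by the known factors gives its moment. ∎

## 5. Sequence Length Requirements for the Profile Mixture Model

Let $m\ge2$ and $j=j(m)$, and set
$$k_t=1,\qquad k_R=2,\qquad k_\gamma=j .$$
We begin with the lower bounds. Kullback–Leibler divergence is denoted by $\mathrm{KL}$.

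**Lemma 5.1.** *Let $\theta_h=(t_h,R_h,\gamma_h)$ be a smooth curve of parameters, and choose $\lambda$ so that all $K(\mathbf p_i)$ have positive entries at $h=0$. Let $k\ge1$, and suppose $P^{(s)}$ is constant along the curve for each $s<k$. Then for small $|h|$ and all $\tau>0$,*
$$\mathrm{KL}(P_{\tau,\theta_0}\,\|\,P_{\tau,\theta_h})\le Ch^2\tau^k .$$
*If $t_h$ is constant, then $C$ and the range of $h$ can be chosen to depend only on the curve $(R_h,\gamma_h)$.*

*Proof.* The distribution $P^{(s)}$ is generated by $2s+2$ successive choices: $s$ edges, a class, a root state, and $s$ transitions. Each is made from a positive distribution that is smooth in $h$, so each has divergence $O(h^2)$. The chain rule and the data processing inequality give $\mathrm{KL}(P_0^{(s)}\|P_h^{(s)})\le C'(s+1)h^2$. If $t_h$ is constant, the edge choices contribute nothing, and the distributions used for the other choices do not involve the tree.

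Let $S$ be Poisson with mean $\lambda\tau$. By (2) and convexity, the divergence is at most
$$C'h^2\,\mathbb E\big[(S+1)\mathbf 1_{S\ge k}\big]\le C'h^2(k+1)\,\mathbb E\binom Sk=C'h^2(k+1)\frac{(\lambda\tau)^k}{k!}. \qquad ∎$$

**Proposition 5.2.** *Let $\gamma_0$ be generic. For any binary tree $T$, any $t_0$ and $R_0$, and any box $U$ about $\theta_0$, there is a $c>0$ such that*
$$\mathcal R_\xi(U,\tau,N)\ge c\min\{1,1/(N\tau^{k_\xi})\}$$
*for all $N\ge1$, $\tau>0$ and $\xi\in\{t,R,\gamma\}$. For $\xi=R$ and $\xi=\gamma$, the constant depends only on the balls about $R_0$ and $\gamma_0$, and not on $T$, $n$ or $t_0$. For $\xi=\gamma$, the bound holds even if $t$ and $R$ are known.*

*Proof.* For each $\xi$ we construct a curve through $\theta_0$ along which $\xi$ has nonzero derivative and $P^{(s)}$ is constant for $s<k_\xi$.

*Edge lengths.* Vary $t$ along any line. The distribution $P^{(0)}$ does not depend on $t$.

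*Exchangeabilities.* Keep $t$, the weights and the profiles fixed. Multiply $r_1$ by $1+h$, and then all rates by a factor $\beta(h)$. Set
$$(R_h)_{ab}=(R_0)_{ab}\,L_{\gamma_0}(x_ax_b)/L_{\gamma_h}(x_ax_b),$$
with $\beta(h)$ chosen so that $R_h$ has mean 1. The numbers $L_\gamma(x_a)$ and $R_{ab}L_\gamma(x_ax_b)$ are constant, and hence so are $P^{(0)}$ and $P^{(1)}$. At $h=0$,
$$\frac{d}{dh}\log(R_h)_{ab}=-\beta'(0)-\frac{w_1r_1\pi_{1a}\pi_{1b}}{\sum_iw_ir_i\pi_{ia}\pi_{ib}} .$$
The fraction varies with the pair $\{a,b\}$ when $\boldsymbol\pi_1$ is non-uniform and the other profiles are uniform. It therefore does so generically, and then $R_h$ has nonzero derivative.

*Class parameters.* Keep $t$ and $R$ fixed. By Lemma 4.1, it is enough to keep $L_\gamma|_{W_{j-1}}$ constant.

If $j=2$, this functional is determined by the matrix $\sum_i\mathbf u_i\mathbf u_i^T$, where $\mathbf u_i=\sqrt{v_i}\,(1,\mathbf p_i)^T$. Replace $\mathbf u_1,\mathbf u_2$ by $\mathbf u_1\cos h+\mathbf u_2\sin h$ and $\mathbf u_2\cos h-\mathbf u_1\sin h$. This preserves the matrix, and so also $\sum_i w_i=1$. It preserves positivity for small $|h|$ and has nonzero derivative.

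If $j\ge3$, then $21m>D_{j-1}$. The analytic map $\gamma\mapsto L_\gamma|_{W_{j-1}}$ takes a space of dimension $21m-1$ into an affine space of dimension $D_{j-1}-1$. Its rank is constant near a generic $\gamma_0$, so the fiber through $\gamma_0$ contains a curve with nonzero derivative.

In each case take $h=c_0\min\{1,(N\tau^{k_\xi})^{-1/2}\}$ with $c_0$ small. Then $\theta_h\in U$, and by Lemma 5.1 the two laws of the $N$-site alignment have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) shows that every estimator has mean squared error at least $\|\xi_h-\xi_0\|^2/16$ at one of the two parameters. This is at least a constant times $h^2$.

The curves for $R$ and $\gamma$ were constructed without reference to the tree, which gives the stated uniformity. ∎

For the matching upper bounds, we must check that poorly estimated higher moments do not spoil the estimates of the lower ones.

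**Proposition 5.3.** *Let $n\ge9j/2$, let $\gamma_0$ be generic, and let $t_0,R_0$ be arbitrary. For every sufficiently small box $U$ about $\theta_0$ there are $C,\tau_0>0$ and an estimator $\hat\theta$ such that*
$$\sup_{\theta\in U}\mathbb E_{\tau,\theta}\|\hat\xi-\xi\|^2\le C\min\{1,1/(N\tau^{k_\xi})\}$$
*for all $N\ge1$, $0<\tau\le\tau_0$ and $\xi\in\{t,R,\gamma\}$.*

*Proof.* Write $\Delta$ for the difference between the values of a quantity at two points of $U$. Constants below are independent of these points, of $\tau\le1$, and of $N$.

By Proposition 3.5, the map $\gamma\mapsto L_\gamma|_{W_j}$ is an immersion at $\gamma_0$. It therefore has a Lipschitz inverse on a small ball. With Proposition 4.5 this gives
$$\|\Delta t\|\le C\|\Delta\mathbf z^{(1)}\|,\qquad\|\Delta R\|\le C\|\Delta\mathbf z^{(2)}\|,\qquad\|\Delta\theta\|\le C\|\Delta\mathbf z^{(j)}\|. \tag{4}$$
We also have $|\Delta c_{k,y}|\le C\|\Delta\mathbf z^{(k)}\|$ for $1\le k\le j$. For $k\ge2$ this follows from Corollary 4.2 and Proposition 4.5. For $k=1$, Example 1 shows that $c_{1,y}$ is linear in $\mathbf z^{(1)}$.

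Define
$$\delta^2=\sum_{s(y)\le j}\tau^{s(y)}(\Delta z_y)^2,\qquad\|F\|_\tau^2=\sum_{s(y)\le j}\tau^{-s(y)}F(y)^2 .$$
Then
$$\|\Delta\mathbf z^{(k)}\|\le\tau^{-k/2}\delta\qquad(k\le j). \tag{5}$$
Expand $P_{\tau,\theta}(y)$ through order $\tau^j$. The remainder is $\tau^{j+1}$ times an analytic function of $(\tau,\theta)$, so its difference is at most $C\tau^{j+1}\|\Delta\theta\|$. For $s=s(y)\le j$ we obtain
$$\big|\tau^{-s/2}\Delta P(y)-\tau^{s/2}\Delta z_y\big|\le C\sum_{k=s+1}^{j+1}\tau^{k-s/2}\,\tau^{-k/2}\delta\le C'\tau^{1/2}\delta .$$
Hence $\delta\le2\|\Delta P\|_\tau$ once $\tau$ is small.

Let $\hat P$ be the observed pattern frequencies, and let $\hat\theta$ minimize $\|P_{\tau,\theta'}-\hat P\|_\tau$ over $\theta'\in U$. For the pair consisting of $\hat\theta$ and the true $\theta$, the triangle inequality gives $\delta\le4\|\hat P-P_{\tau,\theta}\|_\tau$. Therefore
$$\mathbb E\,\delta^2\le\frac{16}N\sum_{s(y)\le j}\tau^{-s(y)}P_{\tau,\theta}(y)\le\frac CN .$$
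The claim follows from (4), (5) and the boundedness of $U$. ∎

Propositions 5.2 and 5.3 together give the main result.

**Theorem 5.4.** *Let $m\ge2$ and $j=j(m)$, and let $\gamma_0$ be generic. Let $T$ be any binary tree with at least $9j/2$ taxa, and let $t_0$ and $R_0$ be any positive relative edge lengths and exchangeabilities. For every sufficiently small box $U$ about $\theta_0$ there is a $\tau_0>0$ such that, uniformly in $N\ge1$ and $0<\tau\le\tau_0$,*
$$\mathcal R_t\asymp\min\Big\{1,\frac1{N\tau}\Big\},\qquad\mathcal R_R\asymp\min\Big\{1,\frac1{N\tau^2}\Big\},\qquad\mathcal R_\gamma\asymp\min\Big\{1,\frac1{N\tau^{j}}\Big\}.$$
*The lower bounds hold for every $\tau>0$ and every number of taxa.*

With one class, sites carrying at most one substitution determine $R$. The middle rate shows that this fails as soon as there are two generic classes. This is consistent with the practice of re-estimating exchangeabilities under the mixture itself (Baños et al., 2024b).

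The estimator of Proposition 5.3 is given the tree and a small box. For most $m$, consistency at the same exponent needs neither.

**Theorem 5.5.** *Let $m\ge2$, $j=j(m)$ and $n\ge9j/2$, and suppose $21(m+1)\le D_j$. There is an estimator, using only $m$, $\tau$ and the alignment, with the following property. For every binary $T$, all positive $t$ and $R$, and generic $\gamma$, it converges in probability to $(T,\theta)$, up to relabeling of the classes, whenever $\tau\to0$ and $N\tau^j\to\infty$.*

*Proof.* For each bipartition of the taxa, fix a pattern $y$ with state 1 on one side and state 2 on the other. Its score is 1 exactly when $T$ displays the bipartition. By Corollary 4.2, $\hat P(y)/\tau$ tends in probability to a positive number in that case, and to zero otherwise. The $2n-3$ most frequent of these patterns therefore give $T$ with probability tending to 1.

For $s(y)\le j$, the statistic $\tau^{-s(y)}\hat P(y)$ has mean $z_y+O(\tau)$ and variance $O(1/(N\tau^j))$. Proposition 4.5 turns these statistics into consistent estimates $\hat t$, $\hat R$ and $\hat L$ of $t$, $R$ and $L_\gamma|_{W_j}$. Choose $\hat\gamma$ to minimize the distance from $L_{\hat\gamma}|_{W_j}$ to $\hat L$, to within $1/N$. Then $L_{\hat\gamma}|_{W_j}\to L_\gamma|_{W_j}$ in probability, and Proposition 3.7 completes the proof. ∎

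The genericity of the classes cannot be dropped from Theorem 5.4.

**Example 2.** Suppose the rates are equal and the profiles are distinct and collinear, so that $\mathbf p_i=\mathbf p+\eta_i\mathbf q$. Among configurations on this line, $L_\gamma|_{W_{2m-3}}$ is determined by the $2m-1$ sums $\sum_iv_i\eta_i^k$ with $0\le k\le2m-2$. By Hermite interpolation, their Jacobian in the $2m$ variables $v_i,\eta_i$ has rank $2m-1$. So they are constant along a curve with nonzero derivative.

The argument of Proposition 5.2 now gives $\mathcal R_\gamma\ge c\min\{1,1/(N\tau^{2m-2})\}$ on every binary tree. For 73 such classes the exponent is at least 144, against the generic value 2.

Finally, we fix the tree length and let the number of classes grow. A mixture has *bounded rates* if all diagonal entries of its matrices $Q(\mathbf p_i)$ are at least $-1$. Given a mixture on $T$, say that $N$ sites *certify more than $M$ classes* if some test on $N$ sites accepts with probability at least $2/3$ under this mixture, and with probability at most $1/3$ under every mixture with at most $M$ classes on the topology $T$.

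**Theorem 5.6.** *For each $\tau>0$ there are $c,C>0$ such that the following hold for all large $M$.*

1. *For every binary tree of length $\tau$ and every mixture on it with bounded rates, certifying more than $M$ classes requires at least $\exp(cM^{1/20}\log M)$ sites.*
2. *Some binary tree of length $\tau$ with $O(M^{1/20})$ taxa carries a mixture with bounded rates and $O(M)$ classes for which $\exp(CM^{1/20}\log M)$ sites suffice.*

*Proof.* (1) Let $k$ be largest with $D_{k-1}\le M$, so $k\asymp M^{1/20}$. On $W_{k-1}$, the functional $L_\gamma$ is a convex combination of the functionals $f\mapsto f(\mathbf p_i)/r_i$. These lie in an affine space of dimension $D_{k-1}-1$. By Carathéodory's theorem, at most $M$ of the classes, suitably reweighted, give the same functional.

Apply Lemma 4.1 with $\lambda=1$. The two mixtures have the same $P^{(s)}$ for $s<k$. Their pattern distributions are thus within total variation distance $\Pr(S\ge k)\le\tau^k/k!$, where $S$ is Poisson with mean $\tau$. A test therefore needs $N\ge k!/(3\tau^k)$.

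(2) Let $k$ be least with $m=(k+1)^{20}>20M$, and put $\epsilon=\tau/(352k)$. For large $M$ we have $\epsilon\le1/8$. Take all $R_{ab}=1$. Begin with a star tree whose leaves form two sets $A$ and $B$. Each has $20k$ short edges of length $8\epsilon$ and $k$ long edges of length $16\epsilon$, so the total length is $\tau$.

For a class with profile $\boldsymbol\pi$ and rate $r$, put $\zeta=1-e^{-8\epsilon r}$. Condition on this class and on state 1 at the center. A short leaf shows state $b\ne1$ with probability $u_b=\zeta\pi_b$, and a long leaf shows state 2 with probability $(2\zeta-\zeta^2)\pi_2$. For one short and one long leaf, the statistic
$$2\cdot\mathbf 1[\text{short leaf}=2]-\mathbf 1[\text{long leaf}=2]$$
therefore has mean $u_1=\zeta^2\pi_2$. Multiply such statistics over disjoint leaves. For each $\alpha\in\{0,\dots,k\}^{20}$, this gives a function $\phi_\alpha$ of the states on $A$ with conditional mean $\mathbf u^\alpha$ and $|\phi_\alpha|\le2^k$. Define $\phi_\alpha$ on $B$ in the same way.

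Take $m$ classes of equal weight whose vectors $\mathbf u$ form a product grid. Let $u_1$ take $k+1$ equally spaced values from $\epsilon^2/40$ to $\epsilon^2/20$, and each other $u_b$ take $k+1$ equally spaced values from $\epsilon/80$ to $\epsilon/40$. Each grid point comes from a class with bounded rates, because
$$\zeta=u_1/u_2\in[\epsilon,4\epsilon],\qquad\pi_b=u_b/\zeta\le1/40\ \ (b\ne1),\qquad r=-\log(1-\zeta)/(8\epsilon)\le1 .$$
In particular $\pi_1>1/2$.

Let $G$ be the $m\times m$ matrix with entries $\mathbb E[\phi_\alpha(y_A)\phi_\beta(y_B)]$. Conditioning on the class and the central state writes $G$ as a sum of positive semidefinite matrices. Keeping only the terms with state 1 gives $G\succeq V^TV/(2m)$, where $V$ is a Kronecker product of 20 Vandermonde matrices. Their nodes lie in $[0,1]$, with gaps at least $\eta=\epsilon^2/(80k)$. By Lagrange interpolation, the entries of their inverses are at most $(2/\eta)^k$ in absolute value. So the least singular value of $G$ is at least $\exp(-O(k\log k))$.

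Resolve the star to a binary tree displaying $A|B$, and rescale it to length $\tau$. If the new edges are short enough, the least singular value $\sigma$ of $G$ still satisfies such a bound.

We now use the rank bound for flattenings from Yourdkhani et al. (2020, Proposition 5.1), whose proof works for any number of classes. Under a mixture on this topology, the states on $A$ and $B$ are independent given the class and the state at one end of the separating edge. With at most $M$ classes, $G$ thus has rank at most $20M<m$, and its least singular value is zero.

Under any distribution, the empirical matrix $\hat G$ satisfies $\mathbb E\|\hat G-G\|_F^2\le m^216^k/N$. Accept when the least singular value of $\hat G$ exceeds $\sigma/2$. By Markov's inequality, both error probabilities are at most $4m^216^k/(N\sigma^2)$. This is at most $1/3$ for some $N=\exp(O(k\log k))$, and $k\asymp M^{1/20}$. ∎
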